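# A weighted density criterion for viscosity approximation of split generalized equilibria and fixed points of a nonexpansive semigroup

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose:** Kazmi and Rizvi used integral means over growing intervals to approximate a solution of a split generalized equilibrium problem that is fixed by a nonexpansive semigroup. We allow arbitrary averaging measures, including single evaluations of the semigroup, and study how they must be matched to the viscosity weights $\alpha_n$.

**Methods:** We prove a demiclosedness principle for averages of approximately recurrent points of a nonlinear semigroup. It applies even when demiclosedness along subsequences is false.

**Results:** Consider solvable problems with monotone bifunctions in real Hilbert spaces, and nonsummable weights $\alpha_n=o(1-\beta_n)$, where $\beta_n$ is the relaxation parameter. The method converges strongly if, in the sense of weighted density, $\alpha_n$ is negligible compared with a quadratic resolvent term and with the damping at each nonzero frequency. If $\beta_n$ stays away from $0$, these conditions are also necessary for convergence on all problems under all local rearrangements of the parameters. We also obtain exact results without rearrangement for one evaluation $T(s_n)$ per step, when $\beta_n$ stays away from $0$ and $1$ and the resolvent parameters stay away from $0$. For example, if $\alpha_n\asymp n^{-a}$ and $s_n=n^c$, with $0<a\le1$ and $0<c<1$, then convergence holds on all problems if and only if $3a+2c>2$.

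**Conclusions:** The main theorem contains that of Kazmi and Rizvi. It also covers sampling rules whose success depends on the weights, with no asymptotic regularity assumed of the semigroup.

**Keywords:** Split generalized equilibrium problem, Nonexpansive semigroup, Viscosity approximation, Weighted density, Uniform distribution

**MSC (2020):** 47H20, 47J25, 65K15, 11K06

## Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is bounded and linear. The metric projection onto a nonempty closed convex set $D$ is written $P_D$.

By a *nonexpansive semigroup* on $C$ we mean a family $S=\{T(s):s\ge0\}$ of nonexpansive self-mappings of $C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and every orbit $s\mapsto T(s)x$ is continuous. Its common fixed points form a closed convex set $\mathrm{Fix}(S)$.

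In 1997, Shimizu and Takahashi [1] obtained strong convergence to a point of $\mathrm{Fix}(S)$ for
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\frac1{s_n}\int_0^{s_n}T(s)x_n\,ds,\qquad s_n\to\infty .$$
Viscosity versions are due to Chen and Song [2] and to Plubtieng and Punpaeng [3]. Cianciaruso et al. [4] added an equilibrium constraint and the strongly positive operator $B$ of Marino and Xu [5].

Given $F_1,h_1:C\times C\to\mathbb R$ and $F_2,h_2:Q\times Q\to\mathbb R$, put $G_1=F_1+h_1$ and $G_2=F_2+h_2$. The *split generalized equilibrium problem*, which extends a problem of Moudafi [6], asks for $x\in C$ with $Ax\in Q$ and
$$G_1(x,y)\ge0\quad\forall y\in C,\qquad G_2(Ax,y)\ge0\quad\forall y\in Q. \tag{1}$$
Let $\Gamma$ be its solution set, and let $J^1_r,J^2_r$ be the resolvents of $G_1,G_2$ (see Lemma 1). In 2013, Kazmi and Rizvi [7] proved that
$$\begin{aligned}u_n&=J^1_{r_n}\big(x_n-\delta A^*(I-J^2_{r_n})Ax_n\big),\\ x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nB\big)\frac1{s_n}\int_0^{s_n}T(s)u_n\,ds\end{aligned} \tag{2}$$
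converges strongly to a point of $\mathrm{Fix}(S)\cap\Gamma$. They assumed $\delta>0$, $\delta\|A\|^2<1$ and
$$\begin{gathered}\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad 0<\liminf\beta_n\le\limsup\beta_n<1,\\ \liminf r_n>0,\qquad r_{n+1}-r_n\to0,\qquad s_n\to\infty,\qquad s_n/s_{n+1}\to1 .\end{gathered}$$

Related schemes appear in [8,9]. Step sizes that do not involve $\|A\|$ were developed by López et al. [10], and such steps are used for split generalized equilibria in [11]. Recently, Sulaver [12] treated vanishing resolvent parameters, with a single mapping in place of the semigroup. That paper shows that $\alpha_n/r_n^2\to0$ suffices, allows exceptional indices of finite total weight, and proves that the exponent $2$ is sharp.

The integral mean in (2) has several known substitutes. These include asymptotically invariant means [13,14], a mean over a fixed interval [15], and two incommensurable times [16]. A single evaluation $T(s_n)$ with $s_n\to\infty$ has been used for uniformly asymptotically regular semigroups [17,18], a class that excludes plane rotations. For the implicit Browder scheme without equilibrium constraints, Akiyama and Suzuki [19] gave a necessary and sufficient condition on the times and weights.

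We replace the mean in (2) by an integral against an arbitrary probability measure and prove convergence under conditions that couple this measure with $\alpha_n$. The difficulty is already visible for a single evaluation at $s_n=\sqrt n$. If $y$ has a nonconstant orbit of period $1$, then $T(s_n)y-y$ tends to zero along arbitrarily long runs of consecutive indices. Small residuals along such runs therefore do not force a limit to be a fixed point. Nevertheless, with $\alpha_n\asymp n^{-a}$, $0<a\le1$, and the conditions of [7] on $\beta_n$ and $r_n$, this method converges on all problems precisely when $a>1/3$.

We now collect the definitions and lemmas on which the proof rests.

**Assumption 1.** A bifunction $G:D\times D\to\mathbb R$ on a nonempty closed convex set $D$ satisfies, for all $x,y,w\in D$:

(i) $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$;

(ii) $\limsup_{t\downarrow0}G(tw+(1-t)x,y)\le G(x,y)$;

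(iii) $G(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1.** [20,21] *Under Assumption 1, define*
$$\mathcal Mx=\{w:G(x,y)\ge\langle w,y-x\rangle\ \ \forall y\in D\}$$
*for $x\in D$, and $\mathcal Mx=\emptyset$ otherwise. Then $\mathcal M$ is maximal monotone. For $r>0$ and every $x$, the point $J_rx=(I+r\mathcal M)^{-1}x$ is the unique $u\in D$ such that $G(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in D$.*

Consequently, $J_r$ and $I-J_r$ are firmly nonexpansive, and the graph of $\mathcal M$ is sequentially weak–strong closed. If $\mathcal M_1,\mathcal M_2$ correspond to $G_1,G_2$, then $\Gamma=\{x:0\in\mathcal M_1x,\ 0\in\mathcal M_2Ax\}$ is closed and convex.

**Definition 1.** Let $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$. For $E\subseteq\mathbb N$, put $\mathrm{wt}(E)=\sum_{n\in E}\alpha_n$. The *blocks*
$$W_j=\{n: j\le\alpha_0+\dots+\alpha_{n-1}<j+1\},\qquad j\ge0,$$
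are consecutive finite intervals of weight less than $2$. We call $E$ *thin* if $\mathrm{wt}(E\cap W_j)\to0$. For $c_n\ge0$, we write $\alpha_n\prec c_n$ if $\{n:c_n\le M\alpha_n\}$ is thin for every $M>0$.

Sets of finite weight are thin, so $\alpha_n=o(c_n)$ implies $\alpha_n\prec c_n$.

**Notation.** We write $\rightharpoonup$ for weak convergence, and $\asymp$ for comparability up to positive constants for large $n$. For $y\in C$ and $t\in\mathbb R$, let $d_y(t)=\|T(|t|)y-y\|$. For a finite symmetric Borel measure $\nu$ on $\mathbb R$, let
$$\Psi_\nu(\theta)=\int(1-\cos\theta t)\,d\nu(t).$$

Nonexpansiveness gives $d_{T(a)y}\le d_y$, $|d_y-d_{y'}|\le2\|y-y'\|$, and $d_y(lt)\le l\,d_y(t)$ for $l\in\mathbb N$. Comparing with $T(\tau)y$, we obtain for $0\le a\le\tau$ and $p\in\mathrm{Fix}(S)$
$$0\le\|y-p\|-\|T(a)y-p\|\le d_y(\tau),\qquad 0\le d_y(t)-d_{T(a)y}(t)\le2d_y(\tau). \tag{3}$$

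The next lemma uses the near monotonicity of inner products along an orbit, a familiar device of nonlinear ergodic theory [22,23].

**Lemma 2.** *Let $0\in\mathrm{Fix}(S)$ and $v\in C$, and put $e_v=\|v\|^2-\lim_{s\to\infty}\|T(s)v\|^2$. There is a finite positive measure $\sigma_v$ on $\mathbb R$ such that*
$$R_v(t):=\lim_{s\to\infty}\langle T(s+t)v,T(s)v\rangle=\int e^{i\theta t}\,d\sigma_v(\theta).$$
*Moreover, $\langle T(a)v,T(b)v\rangle\le R_v(a-b)+e_v$ for all $a,b\ge0$.*

*Proof.* Both $\|T(s)v\|$ and $d_{T(s)v}(t)$ are nonincreasing in $s$. By polarization, the limit exists and
$$R_v(t)=\|v\|^2-e_v-\tfrac12\inf_s d_{T(s)v}(t)^2 .$$
The asserted inequality follows from $\langle T(a)v,T(b)v\rangle\le\|v\|^2-\frac12\|T(a)v-T(b)v\|^2$. Each matrix $(R_v(a_l-a_{l'}))$ is a limit of Gram matrices, and $0\le R_v(0)-R_v(t)\le d_v(t)^2/2$. Thus $R_v$ is positive definite and continuous at $0$, and Bochner's theorem provides $\sigma_v$. $\square$

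**Lemma 3.** *Let $y\in C$ and $0<\eta\le1$. Let $\nu$ be a finite symmetric measure with $\int d_y^2\,d\nu\le\eta^4$ and $\Psi_\nu(1)>2$. Then some $\tau>0$ satisfies*
$$d_y(\tau)\le2\eta,\qquad \int\min\{1,t^2/\tau^2\}\,d\nu(t)\le\eta^2,\qquad \tau^2\ge\tfrac12\Psi_\nu(1).$$

*Proof.* Since $\nu(\mathbb R\setminus\{0\})>1$, continuity gives $\tau_0>0$ with $\int\min\{1,t^2/\tau_0^2\}\,d\nu=\eta^2$. The even function $d_y(t)^2-\eta^2\min\{1,t^2/\tau_0^2\}$ vanishes at $0$ and has nonpositive integral. Hence $d_y(t_0)\le\eta\min\{1,t_0/\tau_0\}$ for some $t_0>0$.

Put $\tau=\lceil\tau_0/t_0\rceil t_0$. Then $d_y(\tau)\le(1+\tau_0/t_0)d_y(t_0)\le2\eta$, and $\tau\ge\tau_0$ gives the second inequality. The third follows from
$$2<\Psi_\nu(1)\le2\int\min\{1,t^2\}\,d\nu\le2\max\{1,\tau^2\}.\qquad\square$$

**Lemma 4.** *In the setting of Lemma 3, suppose that $0\in\mathrm{Fix}(S)$ and $\|y\|\le1$. Then every $v\in C$ with $\|v\|\le1$ satisfies*
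$$\langle y,v\rangle\le8\eta+2\sqrt{e_v}+\Big(\int e^{-\Psi_\nu}\,d\sigma_v\Big)^{1/2}.$$

*Proof.* Take $\tau$ from Lemma 3. Let $\chi(a)=\sqrt{2/\tau}\,\sin(\pi a/\tau)$ on $[0,\tau]$ and $\chi=0$ elsewhere, so that $\|\chi\|_2=1$ and $\|\chi'\|_2=\pi/\tau$. The function $\phi(t)=\int\chi(a+t)\chi(a)\,da$ takes values in $[0,1]$, and
$$1-\phi(t)=\tfrac12\|\chi(\cdot+t)-\chi\|_2^2\le5\min\{1,t^2/\tau^2\}.$$
Therefore $\int(1-\phi)\,d\nu\le5\eta^2$.

Define $Y(a)=\chi(a)T(a)y$ and $V(a)=\chi(a)T(a)v$, both zero outside $[0,\tau]$. They have norm at most $1$ in $L^2(\mathbb R;H_1)$. For $a\in[0,\tau]$, nonexpansiveness and (3) give
$$2\langle T(a)y,T(a)v\rangle\ge(\|y\|^2-4\eta)+(\|v\|^2-e_v)-\|y-v\|^2 .$$
Integrating against $\chi^2$, we get
$$\langle y,v\rangle\le\langle Y,V\rangle+2\eta+e_v/2. \tag{4}$$

For $t\ge0$, write
$$Y(a+t)-Y(a)=\chi(a)\big(T(a+t)y-T(a)y\big)+\big(\chi(a+t)-\chi(a)\big)T(a+t)y,$$
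where a term with zero scalar factor is omitted. This shows that $\frac12\|Y(\cdot+t)-Y\|^2\le d_y(t)^2+2(1-\phi(t))$.

Let $\kappa=e^{-\nu(\mathbb R)}\sum_{l\ge0}\nu^{*l}/l!$. It is a symmetric probability measure with characteristic function $e^{-\Psi_\nu}$. We apply Plancherel's theorem, with the unitary normalization, in the complexification of $H_1$. Since $(1-e^{-\Psi_\nu})^2\le1-e^{-\Psi_\nu}\le\Psi_\nu$,
$$\|Y-\kappa*Y\|^2\le\int\Psi_\nu\|\widehat Y\|^2\,d\theta=\frac12\int\|Y(\cdot+t)-Y\|^2\,d\nu(t)\le11\eta^2$$
and
$$\int(1-\phi)\,d\kappa=\int(1-e^{-\Psi_\nu})|\widehat\chi|^2\,d\theta\le\int(1-\phi)\,d\nu\le5\eta^2 .$$
By Lemma 2 and $|R_v|\le1$,
$$\langle V(\cdot+t),V\rangle\le\phi(t)\big(R_v(t)+e_v\big)\le R_v(t)+1-\phi(t)+e_v .$$
Consequently,
$$\|\kappa*V\|^2\le\int e^{-\Psi_\nu}\|\widehat V\|^2\,d\theta=\int\langle V(\cdot+t),V\rangle\,d\kappa(t)\le\int e^{-\Psi_\nu}\,d\sigma_v+5\eta^2+e_v .$$
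Finally,
$$\langle Y,V\rangle=\langle Y-\kappa*Y,V\rangle+\langle Y,\kappa*V\rangle\le\|Y-\kappa*Y\|+\|\kappa*V\|.$$
Insert these bounds in (4), and use $2+\sqrt{11}+\sqrt5<8$ and $e_v\le1$. $\square$

The following averaged demiclosedness principle is our main tool. Besides Lemma 4, its proof uses the least-norm argument of Alaoglu and Birkhoff [24], Baillon's averaging argument [22], and the idea of an almost-orbit [25].

**Lemma 5.** *Let $\mathrm{Fix}(S)\ne\emptyset$, let $\{y_n\}\subseteq C$ be bounded, and let $\nu_n$ be finite symmetric measures. Let $\mathbb P_j$ be finitely supported probability distributions of the index $n$, with expectations $\mathbb E_j$. Suppose that*

(a) $\sup_j\mathbb E_j\int d_{y_n}^2\,d\nu_n<\infty$;

(b) $\mathbb P_j\{n:\Psi_{\nu_n}(\theta)\le M\}\to0$ *for every $\theta\ne0$ and $M>0$.*

*If $\mathbb E_jy_n\rightharpoonup x$, then $x\in\mathrm{Fix}(S)$.*

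*Proof.* After a translation and a dilation, we may assume that $0\in\mathrm{Fix}(S)$ and $\|y_n\|\le1/2$. Let $\Lambda$ be the supremum in (a). For $0<\eta\le1$, put $M_\eta=(\Lambda+1)\eta^{-5}$ and
$$E_\eta=\Big\{n:\int d_{y_n}^2\,d\nu_n\le M_\eta\eta^4,\ \ \Psi_{\nu_n}(1)>2M_\eta\eta^{-2}\Big\}.$$
Markov's inequality and (b) give $\liminf_j\mathbb P_j(E_\eta)\ge1-\eta$. For $n\in E_\eta$, Lemma 3 applies to $\nu_n/M_\eta$ and yields $\tau>1/\eta$ with $d_{y_n}(\tau)\le2\eta$. Since $\eta$ is arbitrary, (3) implies that, for fixed $a,t\ge0$ and $p\in\mathrm{Fix}(S)$,
$$\mathbb E_j\big(\|y_n-p\|^2-\|T(a)y_n-p\|^2\big)\to0,\qquad \mathbb E_j\big(d_{y_n}(t)^2-d_{T(a)y_n}(t)^2\big)\to0. \tag{5}$$

Fix a free ultrafilter $\mathcal U$ on the indices $j$. Give the bounded sequences in $H_1$ the semi-inner product $\lim_{\mathcal U}\mathbb E_j\langle\xi_n,\zeta_n\rangle$. Factoring out null vectors and completing produces a Hilbert space $\mathcal H$, which contains $H_1$ as the constant sequences. Let $\Pi$ be the orthogonal projection onto $H_1$.

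Let $\xi(a)\in\mathcal H$ be the class of $(T(a)y_n)_n$, and put $w(a)=\Pi\xi(a)$. Then $w(a)$ is the weak $\mathcal U$-limit of $\mathbb E_jT(a)y_n$. In particular, $w(a)\in C$ and $w(0)=x$.

By (5), neither $\|\xi(a)-p\|$, for $p\in\mathrm{Fix}(S)$, nor $\|\xi(a+t)-\xi(a)\|$ depends on $a$. Hence $\xi(a)\mapsto\xi(a+s)$ preserves inner products and extends to a linear isometry on the closed span of the $\xi(a)$. This isometry maps their closed convex hull into itself, so it fixes the element $\bar\xi$ of least norm in that hull. Put $q=\Pi\bar\xi$. Then $q\in C$ and $\|q\|\le1/2$.

Given $\varepsilon>0$, choose a finite convex combination $\sum c_l\xi(a_l)$ within $\varepsilon$ of $\bar\xi$. Applying the isometries and then $\Pi$ gives
$$\Big\|\sum_lc_lw(a_l+s)-q\Big\|\le\varepsilon\qquad\forall s\ge0. \tag{6}$$

For $v\in C$, we have $\|\xi(a+s)-T(s)v\|\le\|\xi(a)-v\|$. Since $\|\xi(a)\|$ is constant, this becomes
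$$\|T(s)v\|^2-2\langle w(a+s),T(s)v\rangle\le\|v\|^2-2\langle w(a),v\rangle. \tag{7}$$
Take $v=q$ and $a=a_l$, average with the coefficients $c_l$, and let $\varepsilon\to0$ in (6). We obtain $\|T(s)q-q\|^2\le0$, so $q\in\mathrm{Fix}(S)$.

Now move the origin to $q$. Then $\|y_n\|\le1$, and (7) remains valid because its derivation works with any fixed point as origin. With $v=w(a)$, it reads
$$\|T(s)w(a)-w(a+s)\|^2\le\|w(a+s)\|^2-\|w(a)\|^2. \tag{8}$$
Thus $\|w(a)\|$ is nondecreasing, with a limit $L\le1$. It suffices to prove $L=0$, since then $x=w(0)=0$.

Fix $\varepsilon>0$, choose $b$ with $L^2-\|w(b)\|^2\le\varepsilon^2$, and put $v=w(b)$. By (8), $\|T(s)v-w(b+s)\|\le\varepsilon$ for all $s$. Hence $\|T(s)v\|\ge\|v\|-\varepsilon$, and so $e_v\le2\varepsilon$. By (6), we also have $\|\sum c_lT(a_l+s)v\|\le2\varepsilon$. Letting $s\to\infty$ gives
$$\sigma_v(\{0\})\le\int\Big|\sum_lc_le^{i\theta a_l}\Big|^2d\sigma_v(\theta)\le4\varepsilon^2 .$$

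For $n\in E_\eta$, apply Lemma 4 to $y=T(b)y_n$ and $\nu_n/M_\eta$. For other $n$, use $\langle T(b)y_n,v\rangle\le1$. By (b) and dominated convergence,
$$\int\mathbb E_j\,e^{-\Psi_{\nu_n}(\theta)/M_\eta}\,d\sigma_v(\theta)\to\sigma_v(\{0\}).$$
Taking expectations and using the concavity of the square root, we conclude that
$$L^2-\varepsilon^2\le\|v\|^2=\lim_{\mathcal U}\mathbb E_j\langle T(b)y_n,v\rangle\le9\eta+2\sqrt{2\varepsilon}+2\varepsilon .$$
Since $\eta$ and $\varepsilon$ are arbitrary, $L=0$. $\square$

## Methods

We first prove convergence for general averaging measures, then establish a converse, and finally treat particular sampling rules.

The *parameters* are numbers $\alpha_n\in(0,1)$, $\beta_n\in[0,1)$, $r_n>0$ and Borel probability measures $\mu_n$ on $[0,\infty)$. Put
$$\widehat\mu_n(\theta)=\int e^{i\theta s}\,d\mu_n(s),\qquad m_n(\theta)=\beta_n+(1-\beta_n)\widehat\mu_n(\theta),\qquad \rho_n=(1-\beta_n)\min\{1,r_n^2\}.$$

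**Theorem 1.** *Let $G_1,G_2$ satisfy Assumption 1, and let $S$ be a nonexpansive semigroup on $C$ with $\Omega=\mathrm{Fix}(S)\cap\Gamma\ne\emptyset$. Let $f:H_1\to H_1$ be $\alpha$-Lipschitz. Let $B$ be a bounded self-adjoint operator on $H_1$ with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$, and let $\gamma>0$ satisfy $\gamma\alpha<\bar\gamma$. Starting from $x_0\in H_1$, define*
$$\begin{aligned}g_n&=(I-J^2_{r_n})Ax_n,\qquad u_n=J^1_{r_n}(x_n-\delta_nA^*g_n),\\ x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nB\big)\int T(s)u_n\,d\mu_n(s),\end{aligned} \tag{9}$$
*where $\inf\delta_n>0$ and $\delta_n\|A^*g_n\|^2\le\bar\delta\|g_n\|^2$ for some $\bar\delta\in(0,2)$. Assume that*

(i) $\sum\alpha_n=\infty$ *and* $\alpha_n/(1-\beta_n)\to0$;

(ii) *either $\alpha_n\prec\rho_{n+1}$, or else $\liminf\beta_n>0$ and $\alpha_n\prec\rho_n$;*

(iii) $\alpha_n\prec1-|m_n(\theta)|^2$ *for every $\theta\ne0$.*

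*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the unique point $z$ with $z=P_\Omega(I-B+\gamma f)z$.*

The exceptional sets in (iii) may depend on $\theta$, and no uniformity in $\theta$ is required.

*Proof.* The integrals exist because the orbits are continuous and bounded. The operator $B-\gamma f$ is Lipschitz and strongly monotone with constant $c=\bar\gamma-\gamma\alpha$, so $z$ exists and is unique. With $\omega=\gamma f(z)-Bz$, it satisfies
$$\langle\omega,p-z\rangle\le0\qquad\forall p\in\Omega. \tag{10}$$
By (i), we may restrict attention to $n$ so large that $\alpha_n\|B\|\le1-\beta_n$. Then $\|(1-\beta_n)I-\alpha_nB\|\le1-\beta_n-\alpha_n\bar\gamma$. Below, $K$ denotes constants independent of $n$ and $j$. Set
$$v_n=x_n-\delta_nA^*g_n,\qquad t_n=\int T(s)u_n\,d\mu_n(s),\qquad a_n=\|x_n-z\|^2 .$$

First, we prove boundedness. Firm nonexpansiveness gives $\langle g_n,Ax_n-Az\rangle\ge\|g_n\|^2$ and $\|u_n-z\|^2\le\|v_n-z\|^2-\|u_n-v_n\|^2$. Hence
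$$\Delta_n:=a_n-\|u_n-z\|^2\ge(2-\bar\delta)\delta_n\|g_n\|^2+\|u_n-v_n\|^2 .$$
Since $\|v_n-x_n\|^2\le\bar\delta\delta_n\|g_n\|^2$, it follows that
$$\|g_n\|^2+\|u_n-v_n\|^2+\|u_n-x_n\|^2\le K\Delta_n. \tag{11}$$
Also, $\|t_n-z\|\le\|u_n-z\|\le\|x_n-z\|$. Therefore the vector
$$x_{n+1}-z-\alpha_n\omega=\alpha_n\gamma(f(x_n)-f(z))+\beta_n(x_n-z)+\big((1-\beta_n)I-\alpha_nB\big)(t_n-z)$$
has norm at most $(1-c\alpha_n)\|x_n-z\|$. This gives $\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\|\omega\|/c\}$, so $\{x_n\}$, $\{u_n\}$ and $\{t_n\}$ are bounded. It also gives
$$a_{n+1}\le(1-c\alpha_n)a_n+2\alpha_n\langle\omega,x_{n+1}-z\rangle. \tag{12}$$

Next, we bound the residuals on each block. Put $\bar x_n=\beta_nx_n+(1-\beta_n)t_n$ and $D_n=a_n-\|\bar x_n-z\|^2$. The variance identity yields
$$\|t_n-z\|^2\le\|u_n-z\|^2-\int\|T(s)u_n-t_n\|^2\,d\mu_n(s),$$
and hence
$$D_n\ge(1-\beta_n)\Big(\Delta_n+\int\|T(s)u_n-t_n\|^2\,d\mu_n(s)+\beta_n\|x_n-t_n\|^2\Big). \tag{13}$$
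As $\|x_{n+1}-\bar x_n\|\le K\alpha_n$, we have $D_n\le a_n-a_{n+1}+K\alpha_n$. Summation gives
$$\sum_{n\in W_j}(D_n+D_{n+1})\le K. \tag{14}$$

Let $\lambda_n$ be the sum of $(1-\beta_n)\mu_n$ and an atom of mass $\beta_n$ at $0$. Its characteristic function is $m_n$. Put
$$y_n=\int T(s)u_n\,d\lambda_n(s)=\beta_nu_n+(1-\beta_n)t_n\in C.$$
By (11) and (13),
$$\int\|T(s)u_n-y_n\|^2d\lambda_n=(1-\beta_n)\Big(\int\|T(s)u_n-t_n\|^2d\mu_n+\beta_n\|u_n-t_n\|^2\Big)\le KD_n .$$
For $s\ge s'$, the identity $T(s)=T(s-s')T(s')$ gives
$$d_{y_n}(s-s')\le\|T(s)u_n-y_n\|+\|T(s')u_n-y_n\|,$$
and by symmetry this holds for all $s,s'\ge0$. Let $\nu_n$ be $1/\alpha_n$ times the distribution of $s-s'$ under $\lambda_n\otimes\lambda_n$. Then
$$\int d_{y_n}^2\,d\nu_n\le K\frac{D_n}{\alpha_n},\qquad \Psi_{\nu_n}(\theta)=\frac{1-|m_n(\theta)|^2}{\alpha_n}. \tag{15}$$

We claim that, for each $\varepsilon>0$, the set $E=\{n:\langle\omega,x_{n+1}-z\rangle>\varepsilon\}$ is thin. Suppose not, and restrict $j$ to an infinite set on which $\mathrm{wt}(E\cap W_j)$ is bounded away from zero. Let $\mathbb P_j$ give mass $\alpha_n/\mathrm{wt}(E\cap W_j)$ to each $n\in E\cap W_j$. The probability of any thin set tends to zero, and (14) gives
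$$\mathbb E_j\frac{D_n+D_{n+1}}{\alpha_n}\le K. \tag{16}$$
Along a subsequence, $\mathbb E_jx_{n+1}\rightharpoonup x$, and $\langle\omega,x-z\rangle\ge\varepsilon$. We shall contradict (10) by showing that $x\in\Omega$.

By (11) and (13),
$$\|y_n-\bar x_n\|^2\le\|u_n-x_n\|^2\le K\,\frac{D_n}{\alpha_n}\cdot\frac{\alpha_n}{1-\beta_n}.$$
Thus $\mathbb E_j\|y_n-x_{n+1}\|^2\to0$ by (i) and (16), and so $\mathbb E_jy_n\rightharpoonup x$. The hypotheses of Lemma 5 follow from (15), (16) and (iii). Hence $x\in\mathrm{Fix}(S)$.

To prove $x\in\Gamma$, let $k=n+1$ under the first alternative in (ii), and $k=n$ under the second. In the second case, (13) gives $\|\bar x_n-x_n\|^2\le D_n/\beta_n$, whose expectation tends to zero. In both cases, therefore, $\mathbb E_jx_k\rightharpoonup x$. Moreover,
$$\zeta_k:=\frac{\|g_k\|^2+\|u_k-v_k\|^2+\|u_k-x_k\|^2}{\min\{1,r_k^2\}}\le K\,\frac{D_k}{\alpha_n}\cdot\frac{\alpha_n}{\rho_k}$$
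tends to zero in $\mathbb P_j$-probability, by (16) and (ii).

Suppose that $p=P_\Gamma x\ne x$. The bounded variable $\langle x_k-p,x-p\rangle$ has expectation tending to $\|x-p\|^2$. It therefore exceeds $\|x-p\|^2/2$ with probability bounded away from zero. We can thus select a sequence of indices $k$ along which it exceeds this value, $\zeta_k\to0$, and $x_k\rightharpoonup x'$. Along this sequence, $u_k\rightharpoonup x'$, $Ax_k-g_k\rightharpoonup Ax'$, and
$$\mathcal M_1u_k\ni\frac{v_k-u_k}{r_k}\to0,\qquad \mathcal M_2(Ax_k-g_k)\ni\frac{g_k}{r_k}\to0 .$$
So $x'\in\Gamma$, although $\langle x'-p,x-p\rangle>0$. This is impossible for $p=P_\Gamma x$. Hence $x\in\Gamma$, and the claim is proved.

Finally, put $b_n=\max\{a_n-2\varepsilon/c,0\}$. By (12),
$$b_{n+1}\le(1-c\alpha_n)b_n+K\alpha_n\mathbf 1_E(n).$$
Iterating, we find for $n\in W_j$ that
$$b_{n+1}\le o(1)+K\sum_{l\le j}e^{-c(j-l-2)}\,\mathrm{wt}(E\cap W_l).$$
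The right side tends to zero because $E$ is thin. Thus $\limsup a_n\le2\varepsilon/c$ for every $\varepsilon>0$, and $x_n\to z$. Since $\|u_n-z\|\le\|x_n-z\|$, also $u_n\to z$. $\square$

**Remark 1.** The step rule admits every constant $\delta>0$ with $\delta\|A\|^2<2$. It also admits the choice $\delta_n=\|g_n\|^2/\|A^*g_n\|^2$ of the type in [10], with $\delta_n=1$ if $A^*g_n=0$. The hypotheses of [7] imply Assumption 1 for $F_1+h_1$ and $F_2+h_2$, when the convexity condition there on $h_1,h_2$ is read in the second variable, as it is used. A contraction given only on $C$ may be replaced by $f\circ P_C$. Some such convention is needed in (2) as well, since $x_n$ may leave $C$.

Call the parameters *convergent* if $x_n\to z$ for every choice of spaces, data, starting point and step sizes allowed in Theorem 1. A *local rearrangement* permutes the quadruples $(\alpha_n,\beta_n,r_n,\mu_n)$ within each block $W_j$.

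**Theorem 2.** *Assume condition* (i) *and $\liminf\beta_n>0$.*

(a) *If the parameters are convergent, then none of the sets*
$$\{n:\rho_n\le M\alpha_n\},\qquad\{n:1-|m_n(\theta)|^2\le M\alpha_n\}\qquad(M>0,\ \theta\ne0) \tag{17}$$
*contains finite intervals $I_j$ with $\min I_j\to\infty$ and $\inf_j\mathrm{wt}(I_j)>0$.*

(b) *Every local rearrangement of the parameters is convergent if and only if $\alpha_n\prec\rho_n$ and condition* (iii) *holds.*

*Proof.* (a) Regard $\mathbb C$ as a real Hilbert space, and take $B=I$, $\gamma=1$, $f\equiv1$, $\delta_n=1$ and $G_1=0$. We use two problems, both with $\Omega=\{0\}$.

The first adapts [12, Example 5.2]. Let $H_1=C=\mathbb R$ and $H_2=Q=\mathbb C$, let $A$ be the inclusion, and put $G_2(x,y)=\langle ix,y-x\rangle$ and $T(s)=I$. Then $u_n=c_nx_n$ with $c_n=1/(1+r_n^2)$, and $(1-\beta_n)(1-c_n)\le\rho_n$.

For the second, let $H_1=H_2=C=\mathbb C$, $Q=\mathbb R$, $A=I$, $G_2=0$ and $T(s)x=e^{i\theta s}x$. Then $u_n=\operatorname{Re}x_n$. Put $c_n=\operatorname{Re}\widehat\mu_n(\theta)$. The identity
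$$1-|m_n(\theta)|^2=2\beta_n(1-\beta_n)\big(1-\operatorname{Re}\widehat\mu_n(\theta)\big)+(1-\beta_n)^2\big(1-|\widehat\mu_n(\theta)|^2\big) \tag{18}$$
shows that $(1-\beta_n)(1-c_n)=O(1-|m_n(\theta)|^2)$.

In both problems, $\xi_n=\operatorname{Re}x_n$ satisfies
$$\xi_{n+1}-\xi_n=\alpha_n-\big((1-\beta_n)(1-c_n)+\alpha_nc_n\big)\xi_n .$$
If $x_n\to0$, the right side is at least $\alpha_n/2$ for all large $n$ in the corresponding set (17). Then $\xi_n$ would increase by at least $\mathrm{wt}(I_j)/2$ across $I_j$, contradicting $\xi_n\to0$.

(b) A local rearrangement preserves (i), the condition $\liminf\beta_n>0$, and the partial sums of the weights at the start of each block. The new block of index $j$ therefore lies in $W_{j-1}\cup W_j$, so thin sets are carried to thin sets. Theorem 1 now gives sufficiency.

Conversely, if a set $E$ in (17) is not thin, rearrange each block so that the members of $E$ are consecutive. By (a), the resulting parameters are not convergent. $\square$

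Our first consequence includes the theorem of Kazmi and Rizvi.

**Corollary 1.** *Take the data of Theorem 1 and assume* (i) *and* (ii). *Then $x_n\to z$ in each of the following cases:*

(a) *$\mu_n$ is uniform on $[0,s_n]$, with $s_n>0$ and $\alpha_n\prec(1-\beta_n)\min\{1,s_n^2\}$;*

(b) *$\limsup_n|\widehat\mu_n(\theta)|<1$ for every $\theta\ne0$.*

*In particular, scheme* (2) *converges strongly to $z$ whenever $\delta>0$, $\delta\|A\|^2<2$ and*
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\limsup\beta_n<1,\quad\liminf r_n>0,\quad\liminf s_n>0 .$$

*Proof.* We have $1-|m_n(\theta)|^2\ge(1-\beta_n)(1-|\widehat\mu_n(\theta)|)$. In case (b), condition (iii) then follows from (i). In case (a), it follows from
$$1-|\widehat\mu_n(\theta)|=1-\Big|\frac{\sin(\theta s_n/2)}{\theta s_n/2}\Big|\ge c_\theta\min\{1,s_n^2\},\qquad c_\theta>0.\qquad\square$$

Case (b) covers asymptotically invariant measures. Indeed, $|1-e^{i\theta t}|\,|\widehat\mu_n(\theta)|$ is at most the total variation norm of the difference between $\mu_n$ and its translate by $t$.

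In the remaining corollaries, $\mu_n$ is the unit mass at $s_n\ge0$, so the integral in (9) is just $T(s_n)u_n$. We assume
$$0<\liminf\beta_n\le\limsup\beta_n<1,\qquad\liminf r_n>0. \tag{19}$$
By (18), with $\ell=2\pi/|\theta|$,
$$1-|m_n(\theta)|^2\asymp\operatorname{dist}(s_n,\ell\mathbb Z)^2. \tag{20}$$

**Corollary 2.** *Assume* (19), *$\alpha_n\asymp n^{-a}$ and $s_{n+1}-s_n\asymp n^{-b}$, where $a,b\in(0,1]$. The parameters are convergent if and only if $3a>2b$.*

*Proof.* Conditions (i) and (ii) hold. Fix $\ell,M>0$ and consider a block beginning at $n$. It has $O(n^a)$ elements, all comparable with $n$, so its times range over an interval of length $O(n^{a-b})$.

The inequality $\operatorname{dist}(s_k,\ell\mathbb Z)^2\le M\alpha_k$ can hold near only $O(1+n^{a-b})$ lattice points, and for $O(1+n^{b-a/2})$ indices $k$ near each. These indices have total weight
$$O\big(n^{-a}(1+n^{a-b})(1+n^{b-a/2})\big)=O\big(n^{-b}+n^{-a/2}+n^{b-3a/2}\big).$$
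If $3a>2b$, this tends to zero, and (20) gives (iii).

Suppose that $3a\le2b$. Since $b\le1$, we have $s_n\to\infty$. For a large integer $l$, let $n$ be the first index with $s_n\ge l$. For $n\le k\le n+n^a$, we have $|s_k-l|=O(n^{a-b})=O(n^{-a/2})$. Thus $1-|m_k(2\pi)|^2=O(\alpha_k)$ on intervals whose weights are bounded away from zero. By Theorem 2(a), the parameters are not convergent. $\square$

For $s_n=n^c$ with $0<c<1$, the condition is $3a+2c>2$. For $s_n=\log(n+1)$, it is $a>2/3$.

**Corollary 3.** *Assume* (19) *and $\alpha_n\asymp1/n$. The parameters are convergent if*
$$\{n\ge1:\operatorname{dist}(s_n,\ell\mathbb Z)\le M/\sqrt n\} \tag{21}$$
*has natural density zero for all $\ell,M>0$. This holds, in particular, if $\{s_n/\ell\}$ is uniformly distributed modulo $1$ for every $\ell>0$.*

*Proof.* A block beginning at a large $n$ lies in $[n,Kn]$, and its weights are $O(1/n)$. Hence sets of natural density zero are thin, and (20) gives (iii). Under uniform distribution, the set (21) has upper density at most $2\varepsilon$ for every $\varepsilon>0$. $\square$

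Hardy's *logarithmico-exponential functions* are built from $x$ and real constants by arithmetic operations, $\exp$ and $\log$. Their germs at infinity form a field closed under differentiation, and each has a limit in $[-\infty,\infty]$. We use a theorem of Boshernitzan [26]: for such a function $\varphi$ of at most polynomial growth, $\{\varphi(n)\}$ is uniformly distributed modulo $1$ if and only if $|\varphi(x)-P(x)|/\log x\to\infty$ for every $P\in\mathbb Q[x]$.

**Corollary 4.** *Assume* (19) *and $\alpha_n\asymp1/n$. Let $s_n=\varphi(n)$ for large $n$, where $\varphi$ is logarithmico-exponential and of at most polynomial growth. The parameters fail to be convergent if and only if*
$$s_n=\ell P(n)+O(n^{-1/2})\quad\text{for some }\ell>0\text{ and }P\in\mathbb Q[x]. \tag{22}$$

*Proof.* Suppose that (22) holds, and let $N$ be a common denominator of the coefficients of $P$. Then $\operatorname{dist}(s_n,(\ell/N)\mathbb Z)^2=O(\alpha_n)$, and Theorem 2(a) excludes convergence.

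Suppose that (22) fails, and fix $\ell,M>0$. We show that (21) has density zero. We may assume that $\{s_n/\ell\}$ is not uniformly distributed. By Boshernitzan's theorem, $\psi=\varphi/\ell-P=O(\log x)$ for some $P\in\mathbb Q[x]$. With $N$ as before,
$$\operatorname{dist}(s_n/\ell,\mathbb Z)\ge\operatorname{dist}(\psi(n),N^{-1}\mathbb Z).$$

If $\psi$ has a finite limit outside $N^{-1}\mathbb Z$, the set (21) is finite. If it has a limit $\psi_\infty\in N^{-1}\mathbb Z$, the failure of (22) forces $\sqrt x\,|\psi(x)-\psi_\infty|\to\infty$, and (21) is again finite.

In the remaining case, $|\psi|\to\infty$. Since $\psi$ is unbounded and $O(\log x)$, we eventually have $x^{-5/4}\le|\psi'(x)|\le K/x$. On $[n,2n]$, the function $\psi$ is therefore monotone and varies by $O(1)$. It is within $O(n^{-1/2})$ of $N^{-1}\mathbb Z$ at only $O(n^{3/4})$ integers of this interval. So (21) has density zero, and Corollary 3 applies. $\square$

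Thus the times $n+\sqrt2$, $n^{3/2}$, $n+n^{-1/3}$ and $\log\log n$ give convergence on every problem, while $n^2$ and $\sqrt{n^2+1}$ do not.

## Results and discussion

For integral means, Corollary 1 removes from [7] both variation conditions, the divergence of $s_n$ and the lower bound on $\beta_n$, and it doubles the range of $\delta$. The parameters $r_n$, $s_n$ and $1-\beta_n$ may tend to zero at rates tied to $\alpha_n$. The quadratic scale for $r_n$ is the one found in [12]. Here the exceptional indices need only form thin sets, which can have infinite total weight.

The principal new feature is condition (iii). It involves only scalar Fourier transforms, one frequency at a time, yet it suffices for every nonlinear semigroup. Corollary 2 shows that its dependence on the weights cannot be removed. The bifunctions enter the proof only through Lemma 1, so Theorem 1 also holds for the split inclusion $0\in\mathcal M_1x$, $0\in\mathcal M_2Ax$ with arbitrary maximal monotone operators such that $\operatorname{dom}\mathcal M_1\subseteq C$.

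## Conclusions

The viscosity method of Kazmi and Rizvi remains strongly convergent for arbitrary averaging measures that satisfy the weighted density conditions of Theorem 1. Under (i) and $\liminf\beta_n>0$, the conditions $\alpha_n\prec\rho_n$ and (iii) characterize convergence under all local rearrangements. Corollaries 2 and 4 give exact criteria in the prescribed order for two classes of single-evaluation rules. We have not characterized convergence in one prescribed order for completely arbitrary parameter sequences.
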